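\documentclass[11pt,letterpaper]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\def\bS{{\bf S}}
\def\qed{\hfill$\Box$}
\def\proof{\noindent{\it Proof.\ }}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{defn}{Definition}
\newtheorem{remark}{Remark}

\begin{document}

\title{\LARGE\bf A Short Proof of Uniqueness of the Stationary Threshold
Solution in the Huang--Ma Mean Field Game}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the binary action mean field game of Huang and Ma, a player either lets its
state in $[0,1]$ deteriorate or pays to reset it to zero. They proved that at
most one stationary solution with a threshold policy exists when the noise has
a positive density and the risk cost is a product $R_1(x)R_2(z)$, with $R_2$
positive and strictly increasing in the population mean $z$. We give a short,
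self-contained proof of this theorem. It subtracts two dynamic programming
equations and two invariance equations, and applies one estimate to each
difference. It needs no ergodic theorem, no renewal computation, and no
continuity of the threshold in the effort cost.
\end{abstract}

\section{Introduction}

In a mean field game \cite{HMC06,LL07}, each player responds optimally to an
aggregate of the population, and these responses must reproduce the aggregate.
Whether this requirement singles out one solution is a basic question for any
such model.

Huang and Ma \cite{HM17} introduced a model, motivated by network security and
vaccination, in which each player controls a Markov decision process (MDP) with
two actions: to wait while its risk level grows, or to reset that level at a
cost. Their main result \cite[Theorem 7]{HM17} concerns noise with a positive
density and a product form cost with positive externalities. It states that the
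stationary equations then have at most one solution with a threshold policy.

Their proof sets two monotonicity properties against each other. A higher
population mean cannot raise the optimal threshold, and a higher threshold
cannot lower the stationary mean. For the first, they locate two critical
effort costs and show that the threshold is continuous and injective between
them. For the second, they establish uniform ergodicity through Doeblin's
condition, apply the strong law for regenerative processes, and compare two
ratios of series. This takes ten lemmas in \cite[Appendices B--D]{HM17}, in
addition to a structural lemma on the value function. Their later paper
\cite{HM19} allows more general transition kernels and adds existence and
comparative statics. Its uniqueness argument again passes through ergodicity
and long-run averages.

The present paper keeps this outline, together with Huang and Ma's device of
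dividing the cost by $R_2(z)$, and proves each of the two properties by a single
subtraction. The difference of two normalized value functions is bounded by the
difference of the total costs of resetting, and this orders the thresholds. In a
suitably weighted difference of two stationary distributions the reset terms
cancel, and this yields an identity for the difference of the means whose sign
can be read off. The theorem is recovered in full, and no result from
\cite{HM17} or from the theory of Markov chains is invoked.

What we contribute is the proof; both properties have relatives elsewhere. The
first is a form of indexability in the sense of Whittle \cite{W88}. Akbarzadeh
and Mahajan \cite[Proposition 2]{AM22} prove indexability for resetting actions
on discrete state spaces, by studying the discounted number of activations.
Viewing the total cost of a reset as a lump sum recalls the retirement option
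of \cite{W80}. A counterpart of the second property for diffusions appears in
\cite[Lemma 7.4]{CNS21}. Our proof of it shows that two stationary
distributions are proportional below the smaller threshold. That fact also
follows from the cycle formula for regenerative processes \cite{A03}; we obtain
it from a weighted total variation estimate of the kind familiar from drift
conditions \cite{MT09}. The general uniqueness theorem of Light and Weintraub
\cite[Theorem 1]{LW22} does not apply here, since it requires a stochastically
increasing closed-loop kernel, and resetting destroys this property.

Section \ref{sec:model} describes the model and the stationary equations.
Section \ref{sec:comp} proves the two comparison lemmas, and Section
\ref{sec:uniq} deduces uniqueness. Section \ref{sec:con} contains closing
comments.

\section{The Markov Decision Process Model}
\label{sec:model}

\subsection{The dynamics and costs}

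We recall the model of \cite{HM17}. The state of a player lies in $\bS=[0,1]$.
From state $x$, the action $a_0$ (waiting) leads to a random state with
distribution $Q_0(\cdot|x)$, and the action $a_1$ (resetting) leads to $0$. If
the population mean is $z\in\bS$, the player pays $R(x,z)$ in that period, plus
an effort cost $\gamma>0$ if it resets. Costs are discounted by $\rho\in(0,1)$.
The assumptions are numbered as in \cite{HM17}.

\begin{itemize}
\item[(A1)] The initial states of the players are i.i.d.\ in $\bS$.
\item[(A2)] $R$ is continuous, and strictly increasing in its first argument.
\item[(A3)] $Q_0(\cdot|x)$ is the law of $x+(1-x)\xi$, for an $\bS$-valued
random variable $\xi$ with $P(\xi=1)<1$.
\item[(A4)] The law of $\xi$ has a density which is positive a.e.\ on $\bS$.
\item[(A5)] $R(x,z)=R_1(x)R_2(z)$, where $R_1\ge0$, and $R_2$ is positive and
strictly increasing.
\end{itemize}

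Condition (A5) expresses positive externalities. We will not need (A1) or (A2).
For a bounded Borel function $g$, write
$$
Q_0g(x)=\int_\bS g(y)Q_0(dy|x),\qquad \|g\|=\sup_{x\in\bS}|g(x)|,
$$
and let $m(x)=\int_\bS yQ_0(dy|x)$. Under (A3)--(A4) we have
$m(x)=x+(1-x)E\xi$ with $0<E\xi<1$, and the following properties are immediate.
They are all that we use about the kernel.

\begin{itemize}
\item[(Q1)] $Q_0([x,1)|x)=1$ for $x<1$, and $Q_0(\{1\}|1)=1$.
\item[(Q2)] $Q_0(I|0)>0$ for every interval $I\subset\bS$ of positive length.
\item[(Q3)] $m$ is nondecreasing, and $m(x)>x$ for $x<1$.
\end{itemize}

\subsection{The stationary equations}

The stationary equation system is
\begin{align}
V(x)&=R(x,z)+\min\big\{\rho Q_0V(x),\ \rho V(0)+\gamma\big\},
\qquad x\in\bS, \label{dp}\\
z&=\int_\bS x\,\pi(dx), \label{mean}
\end{align}
where $V\in C([0,1],\mathbb{R})$ and $\pi$ is a probability measure on $\bS$.

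A threshold is an element $\theta$ of $[0,1]\cup\{1^+\}$, where the symbol
$1^+$ is ordered above $1$. Set $W_\theta=[0,\theta)$ for $\theta\le1$, and
$W_{1^+}=\bS$. The policy with threshold $\theta$ waits on $W_\theta$ and
resets elsewhere. We call $\theta$ a \emph{best response} to $z$ if this policy
attains the minimum in \eqref{dp} for a solution $V$, that is,
\begin{align}
\rho Q_0V\le\rho V(0)+\gamma\ \text{ on } W_\theta,\qquad
\rho Q_0V\ge\rho V(0)+\gamma\ \text{ on } \bS\setminus W_\theta. \label{br}
\end{align}
A probability measure $\pi$ is \emph{stationary} for $\theta$ if it is
invariant under this policy, that is, for all Borel sets $B\subset\bS$,
\begin{align}
\pi(B)=p\,\delta_0(B)+\int_{W_\theta}Q_0(B|x)\pi(dx),\qquad
p=1-\pi(W_\theta). \label{inv}
\end{align}
Here $\delta_x$ is the unit mass at $x$, and $p$ is the fraction of players who
reset in each period.

\begin{defn}\label{def:sol}
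A triple $(z,\theta,\pi)$ is a threshold solution of \eqref{dp}--\eqref{mean}
if $\theta$ is a best response to $z$, $\pi$ is stationary for $\theta$, and
\eqref{mean} holds.
\end{defn}

This is the solution class ${\cal C}$ of \cite[Section 6.5]{HM17}, with no rule
imposed for breaking ties in \eqref{br}. Remark \ref{rem:one} covers an
alternative convention for $\theta=1$.

\section{Comparison Lemmas}
\label{sec:comp}

\subsection{Best responses to two means}

The first lemma holds for an arbitrary stochastic kernel $Q_0$.

\begin{lemma}\label{lem:br}
Assume (A5), and let $\theta_l$ be a best response to $z_l$ for $l=1,2$. If
$z_1<z_2$, then $\theta_1\ge\theta_2$.
\end{lemma}

\proof
Let $V_l$ be the corresponding solution of \eqref{dp}, and put
$$
v_l=\frac{V_l}{R_2(z_l)},\qquad \gamma_l=\frac{\gamma}{R_2(z_l)},\qquad
k_l=\rho v_l(0)+\gamma_l .
$$
Then $v_l=R_1+\min\{\rho Q_0v_l,\,k_l\}$. Let $d=v_1-v_2$ and $k=k_1-k_2$. The
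inequality $|\min\{a,b\}-\min\{a',b'\}|\le\max\{|a-a'|,|b-b'|\}$ gives
$\|d\|\le\max\{\rho\|d\|,|k|\}$. Since $\rho<1$,
\begin{align}
\|d\|\le|k|. \label{dk}
\end{align}
By (A5), $\gamma_1>\gamma_2$. Hence $k=\rho d(0)+\gamma_1-\gamma_2>-\rho|k|$,
which forces $k>0$.

Suppose $\theta_1<\theta_2$. The point $x=\theta_1$ lies in
$W_{\theta_2}\setminus W_{\theta_1}$, so \eqref{br} gives
$\rho Q_0v_1(x)\ge k_1$ and $\rho Q_0v_2(x)\le k_2$. Subtracting and using
\eqref{dk}, we get $k\le\rho Q_0d(x)\le\rho k$, which contradicts $k>0$. \qed

\subsection{Stationary distributions for two thresholds}

\begin{lemma}\label{lem:st}
Assume (Q1)--(Q3). For $l=1,2$, let $\pi_l$ be stationary for $\theta_l$ and
have mean $z_l$.

i) If $\theta_1=\theta_2$, then $\pi_1=\pi_2$.

ii) If $\theta_1<\theta_2$, then $z_1<z_2$.
\end{lemma}

\proof
First let $\pi$ be stationary for some $\theta$. By \eqref{inv}, its mean is
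$z=\int_{W_\theta}m(x)\pi(dx)$. If $p=0$, this reads
$\int_\bS(m(x)-x)\pi(dx)=0$. Then $\pi=\delta_1$ by (Q3), and so
$1\in W_\theta$. If $p>0$, then $\theta\ne1^+$. Also $\theta\ne1$, since for
$\theta=1$, \eqref{inv} and (Q1) give $p=\pi(\{1\})=0$. Thus $\theta<1$, and
$z\le(1-p)m(\theta)<m(\theta)$ by (Q3). In summary,
\begin{align}
\text{either}\quad \theta=1^+,\ \pi=\delta_1,\qquad\text{or}\quad
\theta<1,\ p>0,\ z<m(\theta)\le1. \label{alt}
\end{align}
This proves the lemma when $\theta_2=1^+$, and leaves the case
$\theta_1\le\theta_2<1$, in which the reset fractions $p_1,p_2$ are positive.

Put $W=[0,\theta_1)$ and $I=[\theta_1,\theta_2)$, and define the signed measure
$$
\nu=\pi_2-\frac{p_2}{p_1}\,\pi_1 .
$$
The multiples of $\delta_0$ in \eqref{inv} cancel in this combination, so
\begin{align}
\nu(B)=\int_WQ_0(B|x)\nu(dx)+\int_IQ_0(B|x)\pi_2(dx). \label{nu}
\end{align}
For $B\subset W$ the last integral is zero by (Q1). Therefore the total
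variation measure $|\nu|$ satisfies $|\nu|(B)\le\int_WQ_0(B|x)|\nu|(dx)$ for
all Borel sets $B\subset W$. Integrating the nonnegative function $1-y$ gives
$$
\int_W(1-y)\,|\nu|(dy)\le\int_W(1-m(x))\,|\nu|(dx).
$$
As $m(x)>x$ on $W$, we conclude that $|\nu|(W)=0$. So the first integral in
\eqref{nu} is zero for every $B$.

If $\theta_1=\theta_2$, then $I$ is empty and $\nu=0$. The probability measures
$\pi_1$ and $\pi_2$ are thus proportional, hence equal. If
$\theta_1<\theta_2$, we integrate $y-z_1$ against both sides of \eqref{nu} and
obtain
\begin{align}
z_2-z_1=\int_I\big(m(x)-z_1\big)\pi_2(dx). \label{id}
\end{align}
On $I$ we have $m(x)\ge m(\theta_1)>z_1$, by (Q3) and \eqref{alt}. Since
$0\in W_{\theta_2}$, \eqref{inv} and (Q2) give
$\pi_2(I)\ge\pi_2(\{0\})Q_0(I|0)\ge p_2Q_0(I|0)>0$. Hence $z_2>z_1$. \qed

\section{Uniqueness}
\label{sec:uniq}

The following statement contains \cite[Theorem 7]{HM17}, which assumes
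(A1)--(A5).

\begin{theorem}\label{thm:main}
Assume (A3)--(A5), or more generally (Q1)--(Q3) and (A5). Then
\eqref{dp}--\eqref{mean} has at most one threshold solution.
\end{theorem}

\proof
Let $(z_l,\theta_l,\pi_l)$, $l=1,2$, be threshold solutions, labeled so that
$\theta_1\le\theta_2$. If $\theta_1<\theta_2$, then $z_1<z_2$ by Lemma
\ref{lem:st}, and so $\theta_1\ge\theta_2$ by Lemma \ref{lem:br}, a
contradiction. Hence $\theta_1=\theta_2$. Lemma \ref{lem:st} now gives
$\pi_1=\pi_2$, and \eqref{mean} gives $z_1=z_2$. \qed

\begin{remark}\label{rem:V}
\rm The value function is determined by $z$. Indeed, the derivation of
\eqref{dk} did not use $z_1<z_2$, and for $z_1=z_2$ it gives
$\|d\|\le\rho|d(0)|$, so $d=0$.
\end{remark}

\begin{remark}\label{rem:one}
\rm By \eqref{alt}, the threshold $\theta=1$ has no invariant distribution. One
may nevertheless assign it the limiting distribution $\delta_1$, as in
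\cite{HM19}, and resolve a tie at $x=1$ in favor of resetting, as in
\cite[Section 6.2]{HM17}. Uniqueness holds under this convention too. The only
new candidate is $(z,\theta,\pi)=(1,1,\delta_1)$. Suppose it is a solution. By
(Q1) and the continuity of $V$, $Q_0V(x)\to Q_0V(1)$ as $x\uparrow1$, so
\eqref{br} forces a tie at $x=1$. Then $(1,1^+,\delta_1)$ satisfies Definition
\ref{def:sol}, and by Theorem \ref{thm:main} no other triple does. By Remark
\ref{rem:V} this triple has the same $V$, so the rule for ties discards it, and
$(1,1,\delta_1)$ is the only solution.
\end{remark}

\section{Conclusion}
\label{sec:con}

Under (A3)--(A5), uniqueness of the stationary threshold solution follows from
the bound \eqref{dk} and the identity \eqref{id}. Since the kernel enters only
through (Q1)--(Q3), the same proof applies to the stochastically increasing
kernels with positive densities considered in \cite{HM19}. The argument
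compares two given solutions, and so does not address the existence of a
solution or convergence to the stationary distribution. For those questions see
\cite{HM19} and \cite[Theorem 4]{HM17}.

\end{document}
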